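# Sharp Empirical Rademacher Bounds for Classifier Chains of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier chain reuses one sample to build its features and to fit every classifier. We show that its generalization gap is controlled by the sum $\hat R$ of the empirical Rademacher complexities of its stages, each evaluated only on the augmented sample that the stage actually receives. With probability $1-\delta$, the gap is $O\big(\hat R\log(e/\hat R)+\sqrt{\log(2/\delta)/m}\big)$ for all chains with $\hat R\le1$. The constant does not depend on the length of the chain, and no assumption is made on label dependence. We also obtain a fast-rate bound and a bound in terms of empirical VC dimensions. Lower bounds show that the sum and the logarithm are both necessary. These results correct and strengthen the bound of Moura, Amini, Louhichi and Clausel, whose dependency terms do not vanish with the sample size.

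## 1 Introduction

The classifier chain algorithm (CC) of Read et al. [13] predicts several labels one after another, giving each classifier access to the earlier predictions. When these predictions come from classifiers fitted on the same sample, the augmented training examples are dependent. The classical Rademacher bound for a single class then no longer applies.

Moura, Amini, Louhichi and Clausel [12] addressed this difficulty. For the $k$-th classifier, their main theorem asserts that with probability $1-\delta$,

$$
\mathcal L\le\hat{\mathcal L}+\gamma_1^{(k)}+\rho^{(k)}+\mathfrak R_m(\ell_{0/1}\circ\mathcal F_k)+\sqrt{\frac{s^{(k)}\log(1/\delta)}{2m^2}},
\qquad s^{(k)}=\sum_{i=1}^m\big(1+2m\gamma^{(k)}_{i+1}\big)^2. \tag{1}
$$

Here $\rho^{(k)}$ is the largest $\ell_1$ distance between the law of the $k$-th label and its conditional law given the input and the earlier labels. The coefficient $\gamma_i^{(k)}$ is the same distance for $m-i$ examples jointly. If the label depends on this conditioning, the two product measures separate and $\gamma_1^{(k)}\to2$, so (1) becomes vacuous. If it does not, (1) can be false, as we show in Section 3.2.

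Other available bounds have different limitations.

- The counting argument of Baum and Haussler [2] leads to a gap of order $\sqrt{D\log(ek)/m}$, where $D$ sums the VC dimensions over the entire augmented spaces.
- Liu and Tsang [9] give a margin analysis for chains of linear classifiers.
- The chain rules of Maurer [11] and of Chu and Raginsky [4] concern Lipschitz classes and involve a supremum over possible inner representations. Iterating them loses a factor at every layer.
- The bounds of Foster et al. [6] for data-dependent classes require stability, or use the union of the classes generated by all subsamples of a larger sample.

For a single fixed class, empirical Rademacher and empirical VC bounds are classical [3, 15]. To our knowledge, the literature has no such bound for chains of arbitrary binary classes that uses only the augmented samples actually observed.

**Contributions.** Let $\hat R$ and $\hat D$ be the sums of the empirical Rademacher complexities and of the empirical VC dimensions on those samples.

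1. Theorem 2 bounds the gap of every chain, for any bounded loss, by
$$C\min\Big\{\hat R\log\frac e{\hat R},\ \sqrt{\frac{\hat D\log(ek)}m}\Big\}+C\sqrt{\frac{\log(2/\delta)}m},$$
where $C$ is absolute and the first entry is read as $1$ when $\hat R>1$. Since $\hat D\le D$, this contains the classical VC rate. The theorem also gives $\mathcal L\le2\hat{\mathcal L}+C\hat R+C\log(2/\delta)/m$.
2. Theorem 3 replaces (1). The coefficients $\gamma_i^{(k)}$ disappear, and label dependence enters only as a multiplier of the bound above.
3. Proposition 3 and Theorem 4 show that the term $\hat R\log(e/\hat R)$ is optimal up to an absolute constant, already for runs of CC with constant labels.

The main new step is Proposition 1. It compresses the predictions of a chain without amplifying approximation errors from one stage to the next. The surrounding tools are known: information in a double sample [16], its adaptive composition [18], chaining of information [1], lossy compression [14], and conditioning on a bad event to obtain concentration [10]. Passing from Rademacher averages to covers by Sudakov minoration is also standard.

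**Organization.** Section 2 sets up the problem and proves the compression result. Section 3 contains the upper and lower bounds. Section 4 lists what remains open.

## 2 General Framework and Definitions

Write $[n]=\{1,\dots,n\}$ and $\mathcal Y=\{\pm1\}^K$. The sample $\mathcal S=(x_i,y_i)_{i\in[m]}$ is drawn i.i.d. from a distribution on $\mathcal X\times\mathcal Y$. For $j\in[K]$, let $\mathcal F_j$ be a nonempty class of functions $\mathcal X\times\{\pm1\}^{j-1}\to\{\pm1\}$. We make the usual measurability assumptions. Logarithms and the entropy $H$ are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 CC algorithm and learning objective

Fix $k\le K$. A *chain* is a tuple $f\in\mathcal F_1\times\dots\times\mathcal F_k$. Its predictions and augmented training inputs are

$$a_j(x)=f_j\big(x,a_{<j}(x)\big),\qquad z_i^{(j)}=\big(x_i,a_{<j}(x_i)\big).$$

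For $j=1,\dots,k$ in turn, CC selects a minimizer $f_j$ of $\sum_i\mathbf 1\{g(z_i^{(j)})\ne y_i^{(j)}\}$ over $g\in\mathcal F_j$. A *run* of CC is any such sequence of minimizers.

For a loss $\varphi:\mathcal X\times\mathcal Y\times\{\pm1\}^k\to[0,1]$, put

$$\mathcal L_\varphi(f)=\mathbb E\,\varphi\big(X,Y,a(X)\big),\qquad \hat{\mathcal L}_\varphi(f)=\frac1m\sum_{i=1}^m\varphi\big(x_i,y_i,a(x_i)\big),$$

where $(X,Y)$ is a fresh example. This covers the Hamming and subset losses. We omit the subscript for the error of the $k$-th classifier, $\varphi=\mathbf 1\{a_k\ne y^{(k)}\}$.

### 2.2 Complexity measures

For a finite set $W$ and a nonempty $A\subseteq\{\pm1\}^W$, let $\operatorname{vc}(A)$ be its VC dimension and let

$$r(A)=\mathbb E_\sigma\max_{u\in A}\sum_{v\in W}\sigma_vu_v,$$

with independent uniform signs $\sigma_v$. By the contraction principle [8, Chapter 4], this average does not increase if coordinates are deleted or multiplied by numbers in $[0,1]$.

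**Definition 1.** Given a chain and a sample, let $A_j=\{(g(z_i^{(j)}))_{i\in[m]}:g\in\mathcal F_j\}$ and

$$\hat R_j=\frac{r(A_j)}m,\qquad \hat R=\sum_{j=1}^k\hat R_j,\qquad \hat D=\sum_{j=1}^k\operatorname{vc}(A_j).$$

These quantities depend only on the training inputs and on $f_1,\dots,f_{k-1}$. They ignore how rich $\mathcal F_j$ is at augmented inputs that this particular chain does not visit.

**The double-sample setting.** Fix $2m$ examples $(x_v,y_v)$, indexed by $V=[m]\times\{\pm1\}$. A vector $\tau\in\{\pm1\}^m$ selects the training indices $T=\{(i,\tau_i):i\in[m]\}$. Let $\kappa\ge1$, and let $\tau$ be uniform on a set $\Omega$ with $|\Omega|\ge e^{-\kappa}2^m$.

Attach an arbitrary chain to each $\tau\in\Omega$, and let $a\in\{\pm1\}^{V\times[k]}$ be its matrix of predictions. With $\hat R$ and $\hat D$ computed on $T$, set

$$\bar r=m\,\mathbb E\hat R,\qquad \bar D=\mathbb E\hat D.$$

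For two such matrices, $\operatorname{dist}(a,b)$ denotes the number of rows in which they differ.

**Proposition 1.** *In the double-sample setting:*

*(i) For every $0<\lambda\le1/2$, there is a matrix $b=b(\tau)\in\{\pm1\}^{V\times[k]}$ with*
$$H(b)\le C\lambda\bar r,\qquad \mathbb E\operatorname{dist}(a,b)\le C(\bar r/\lambda+\kappa).$$

*(ii) For every $0<\theta\le1$, there is such a matrix with*
$$H(b)\le C\bar D\log(e/\theta),\qquad \mathbb E\operatorname{dist}(a,b)\le C\big(km\theta+\bar D\log(e/\theta)+\kappa\big).$$

We use two published packing bounds. Distances between sign vectors are Hamming distances.

**Theorem 1.** *Let $A\subseteq\{\pm1\}^W$ contain $M\ge2$ vectors at pairwise distance greater than $u>0$.*

*(i) (Sudakov minoration for Bernoulli processes [17, Chapter 5].) For an absolute constant $C_0$, $\ r(A)\ge C_0^{-1}\min\{\sqrt{u\log M},\,u\}$.*

*(ii) (Haussler [7].) If $u\ge\theta|W|$ with $0<\theta\le1$, and $d=\operatorname{vc}(A)$, then $M\le e(d+1)(2e/\theta)^d$.*

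A maximal separated subset is a cover. Hence, when $|W|\le2m$, the set $A$ has covers with

$$\text{radius } C_0\,r(A)/\lambda\quad\text{and log-cardinality at most } C_0\lambda\, r(A), \tag{2}$$

$$\text{radius } 2m\theta\quad\text{and log-cardinality at most } C\operatorname{vc}(A)\log(e/\theta). \tag{3}$$

For (2), the choice $u=C_0r(A)/\lambda>C_0r(A)$ forces $\sqrt{u\log M}\le C_0r(A)$. If $r(A)=0$ or $\operatorname{vc}(A)=0$, then $A$ is a singleton and both claims are immediate.

We also need a standard entropy estimate. For any function $M$ of $\tau$,

$$\sum_{i=1}^m\mathbb E\big[\mathbb E[\tau_i\mid M]^2\big]\le2\big(\kappa+H(M)\big). \tag{4}$$

Indeed, $m\log2-\kappa-H(M)\le H(\tau\mid M)\le\sum_iH(\tau_i\mid M)$, and a sign with mean $t$ has entropy at most $\log2-t^2/2$.

**Proof of Proposition 1.** We build $b$ column by column. A row is abandoned once it is unlikely, given the columns already built, to be a training row whose prefix is correct.

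*Construction.* Let $\mathcal G_j$ be the sigma-algebra generated by the first $j$ columns of $b$, with $\mathcal G_0$ trivial. Set $W_0=V$. At step $j$, define

$$p_{v,j}=\mathbb P\big(v\in T,\ a_{v,<j}=b_{v,<j}\mid\mathcal G_{j-1}\big),\qquad W_j=\{v\in W_{j-1}:p_{v,j}\ge1/4\},$$

$$B_j=\big\{(g(x_v,b_{v,<j}))_{v\in W_j}:g\in\mathcal F_j\big\}.$$

These objects are $\mathcal G_{j-1}$-measurable. By a fixed rule, choose a cover $\mathcal C_j$ of $B_j$, using (2) for part (i) and (3) for part (ii). Let $u_j$ be its radius. On $W_j$, the $j$-th column of $b$ is an element of $\mathcal C_j$ within distance $u_j$ of $(f_j(x_v,b_{v,<j}))_{v\in W_j}$. Elsewhere it equals $+1$. The chain rule for entropy gives

$$H(b)\le\sum_j\mathbb E\log|\mathcal C_j|. \tag{5}$$

*Complexity of $B_j$.* Condition on $\mathcal G_{j-1}$ and consider the random set

$$G=\{v\in W_j\cap T:a_{v,<j}=b_{v,<j}\}.$$

It contains each $v\in W_j$ with probability $p_{v,j}\ge1/4$. The restriction $B_j|_G$ is a coordinate projection of $A_j$. Contraction and Jensen's inequality therefore give

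$$\tfrac14r(B_j)\le\mathbb E_\sigma\max_{u\in B_j}\sum_{v\in W_j}\sigma_vp_{v,j}u_v\le\mathbb E\big[r(B_j|_G)\mid\mathcal G_{j-1}\big]\le m\,\mathbb E[\hat R_j\mid\mathcal G_{j-1}].$$

Likewise, if $B_j$ shatters a set $U$, then $|U\cap G|\le\operatorname{vc}(A_j)$, while $|U\cap G|$ has conditional mean at least $|U|/4$. Thus

$$\sum_j\mathbb E\,r(B_j)\le4\bar r,\qquad \sum_j\mathbb E\operatorname{vc}(B_j)\le4\bar D. \tag{6}$$

*Rows spoiled by a cover.* Let $E_v$ be the event that, for some $j$,

$$v\in W_j,\qquad a_{v,<j}=b_{v,<j},\qquad a_{v,j}\ne b_{v,j}.$$

For each $j$, at most $u_j$ rows satisfy these three conditions. Hence $\sum_v\mathbb P(E_v)\le\sum_j\mathbb Eu_j$.

*Abandoned rows.* Let $v=(i,s)\in W_{j-1}$. If $a_{v,<j}\ne b_{v,<j}$, then the first disagreement shows that $E_v$ occurs. Consequently, on the $\mathcal G_{j-1}$-measurable event $\{v\in W_{j-1}\}$,

$$p_{v,j}\ge\frac{1+s\,\mathbb E[\tau_i\mid\mathcal G_{j-1}]}2-\mathbb P(E_v\mid\mathcal G_{j-1}).$$

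So $v\notin W_k$ implies

$$\max_{0\le j\le k}\mathbb P(E_v\mid\mathcal G_j)\ge\tfrac18\qquad\text{or}\qquad\max_{0\le j\le k}\big|\mathbb E[\tau_i\mid\mathcal G_j]\big|\ge\tfrac14.$$

Both sequences of conditional expectations are martingales. Doob's maximal inequality handles all the stages at once, with no dependence on $k$:

$$\mathbb P(v\notin W_k)\le8\,\mathbb P(E_v)+16\,\mathbb E\big[\mathbb E[\tau_i\mid b]^2\big].$$

If $a_v\ne b_v$, then $E_v$ occurs or $v\notin W_k$. Summing over the $2m$ rows and applying (4) yields

$$\mathbb E\operatorname{dist}(a,b)\le9\sum_j\mathbb Eu_j+64\big(\kappa+H(b)\big). \tag{7}$$

Both parts follow by inserting (2) or (3), together with (6), into (5) and (7). $\square$

## 3 Generalization Error Analyses

### 3.1 Upper bounds

In the double-sample setting, write $\varphi_v(\cdot)=\varphi(x_v,y_v,\cdot)$. The total losses on the two halves are

$$\Lambda=\sum_{v\in T}\varphi_v(a_v),\qquad\Lambda'=\sum_{v\notin T}\varphi_v(a_v).$$

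Chaining the approximations of Proposition 1 compares them.

**Proposition 2.** *There is an absolute constant $C_1$ such that, for every integer $J\ge1$ and $\beta=2^{-J}$,*

$$\mathbb E\big[(1-\beta)\Lambda'-(1+\beta)\Lambda\big]\le C_1(J\bar r+\kappa/\beta). \tag{8}$$

*Moreover,*

$$\mathbb E[\Lambda'-\Lambda]\le C_1\sqrt{m\big(\bar D\log(ek)+\kappa\big)}. \tag{9}$$

**Proof.** For a matrix $b$, put

$$\Delta_i(b)=\varphi_{(i,-1)}(b_{(i,-1)})-\varphi_{(i,1)}(b_{(i,1)}),\qquad\Gamma(b)=\sum_i\tau_i\Delta_i(b).$$

Then $\Gamma(a)=\Lambda'-\Lambda$. Since losses lie in $[0,1]$,

$$|\Gamma(a)-\Gamma(b)|\le\operatorname{dist}(a,b),\qquad\|\Delta(b)-\Delta(b')\|_2^2\le2\operatorname{dist}(b,b'),$$

$$\|\Delta(b)\|_2^2\le\min\{m,\ \Lambda+\Lambda'+\operatorname{dist}(a,b)\}.$$

If a vector $\xi$ is determined by a function $M$ of $\tau$, then (4) and Cauchy–Schwarz give

$$\Big|\mathbb E\sum_i\tau_i\xi_i\Big|\le\sqrt{2\big(\kappa+H(M)\big)\,\mathbb E\|\xi\|_2^2}. \tag{10}$$

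To prove (8), let $b^n$ be given by Proposition 1(i) with $\lambda=2^{-n}$, for $n\in[J]$. First,

$$\mathbb E|\Gamma(a)-\Gamma(b^1)|\le C(\bar r+\kappa).$$

Next, (10) with $M=(b^n,b^{n+1})$ gives

$$\mathbb E[\Gamma(b^n)-\Gamma(b^{n+1})]\le C\sqrt{(\kappa+2^{-n}\bar r)(\kappa+2^n\bar r)}\le C\big(\kappa+\bar r+\sqrt{2^n\bar r\kappa}\big).$$

The sum over $n<J$ is at most $C(J\bar r+2^J\kappa)$. Finally, (10) and the arithmetic–geometric mean inequality give

$$\mathbb E\Gamma(b^J)\le\beta\,\mathbb E\|\Delta(b^J)\|_2^2+\frac{\kappa+H(b^J)}{2\beta}\le\beta\,\mathbb E[\Lambda+\Lambda']+C(\bar r+\kappa/\beta).$$

Adding the three contributions proves (8).

To prove (9), put $h=\bar D\log(ek)+\kappa$. We may assume $h<m$. Let $J$ be the least integer with $4^J\ge m/h$. For $0\le n\le J$, take $b^n$ from Proposition 1(ii) with $\theta=4^{-n}/k$. Then

$$H(b^n)\le C(n+1)h,\qquad\mathbb E\operatorname{dist}(a,b^n)\le C\big(m4^{-n}+(n+1)h\big).$$

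Telescoping through $b^0,\dots,b^J,a$ as above,

$$\mathbb E\Gamma(a)\le C\sum_{n=0}^J\Big(2^{-n}\sqrt{(n+1)hm}+(n+1)h\Big)+Cm4^{-J}\le C\sqrt{hm}.$$

The last step uses $(J+1)^2\le C2^J\le C\sqrt{m/h}$. $\square$

Define $\psi(t)=t\log(e/t)$ for $0<t\le1$, with $\psi(0)=0$ and $\psi(t)=1$ for $t>1$. The following is our main result.

**Theorem 2.** *Fix $k$, a loss $\varphi$ with values in $[0,1]$, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all chains $f$, with $\hat R$ and $\hat D$ evaluated along $f$:*

$$\mathcal L_\varphi(f)\le(1+\varepsilon)\hat{\mathcal L}_\varphi(f)+C\hat R\log\frac e\varepsilon+\frac{C\log(2/\delta)}{\varepsilon m}, \tag{11}$$

$$|\mathcal L_\varphi(f)-\hat{\mathcal L}_\varphi(f)|\le C\psi(\hat R)+C\sqrt{\frac{\log(2/\delta)}m}, \tag{12}$$

$$|\mathcal L_\varphi(f)-\hat{\mathcal L}_\varphi(f)|\le C\sqrt{\frac{\hat D\log(ek)+\log(2/\delta)}m}. \tag{13}$$

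**Proof.** Fix $\kappa\ge1$, $J\ge1$ and $\beta=2^{-J}$. For a fixed double sample, let $\Omega$ be the set of $\tau$ for which some chain satisfies

$$(1-\beta)\Lambda'-(1+\beta)\Lambda>C_1(Jm\hat R+\kappa/\beta). \tag{14}$$

If $|\Omega|\ge e^{-\kappa}2^m$, then attaching such a chain to each $\tau\in\Omega$ and averaging contradicts (8). By exchangeability, for $\mathcal S$ and an independent copy $\mathcal S'$, the probability that some chain satisfies (14) is at most $e^{-\kappa}$.

For any chain selected from $\mathcal S$, Chebyshev's inequality shows that, with conditional probability at least $1/2$ over $\mathcal S'$,

$$\Lambda'\ge m\mathcal L_\varphi-\sqrt{2m\mathcal L_\varphi}\ge(1-\beta)m\mathcal L_\varphi-\frac1{2\beta}. \tag{15}$$

Apply this to a chain that satisfies (14) with the right side of (15) in place of $\Lambda'$, whenever one exists. It follows that one exists with probability at most $2e^{-\kappa}$. Since $(1+\beta)/(1-\beta)^2\le1+10\beta$, with probability at least $1-2e^{-\kappa}$ all chains satisfy

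$$\mathcal L_\varphi\le(1+10\cdot2^{-J})\hat{\mathcal L}_\varphi+C\big(J\hat R+2^J\kappa/m\big). \tag{16}$$

Put $\kappa_0=\log(8/\delta)$. Taking $\kappa=\kappa_0$ and $J=\lceil\log_2(10/\varepsilon)\rceil$ proves (11).

For (12), we may assume $t:=\sqrt{\kappa_0/m}\le1/2$. Let $J_0$ be the largest integer with $2^{-J_0}\ge t$. Apply (16) for every $J\in[J_0]$, with $\kappa=\kappa_0+J_0-J$. The total failure probability is at most $\delta/2$, and in each case $2^J\kappa/m\le2^{J_0}\kappa_0/m\le t$.

A chain with $\hat R>1/2$ satisfies (12) trivially. For any other chain, use the largest $J$ with $2^{-J}\ge\max\{\hat R,t\}$. Then $2^{-J}\le2(\hat R+t)$ and $J\hat R\le C\psi(\hat R)$, which proves one side of (12). The loss $1-\varphi$ gives the other side.

For (13), fix an integer $D\ge0$ and put $\kappa=\kappa_0+D$. Repeat the argument for chains with $\hat D=D$, replacing (14) by $\Lambda'-\Lambda>C_1\sqrt{m(D\log(ek)+\kappa)}$. Use (9) in place of (8), and use the first inequality in (15). A union bound over $D$ and over the two losses $\varphi$ and $1-\varphi$ costs at most $4\sum_{D\ge0}e^{-\kappa_0-D}\le\delta$. $\square$

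We now specialize to CC, where the earlier classifiers do not see the $k$-th label. Define

$$\mu(X,Y)=\mathbb E\big[Y^{(k)}\mid X,Y^{(<k)}\big],\qquad\eta_k=\|\mu\|_\infty.$$

The $\ell_1$ distance between two laws on $\{\pm1\}$ equals the distance between their means. Hence $\eta_k\le\min\{1,\ \rho^{(k)}+|\mathbb EY^{(k)}|\}$.

**Theorem 3.** *Suppose $f_1,\dots,f_{k-1}$ are computed from $(x_i,y_i^{(<k)})_{i\in[m]}$. With probability at least $1-\delta$, every $f_k\in\mathcal F_k$ satisfies*

$$\mathcal L(f)\le\hat{\mathcal L}(f)+\hat R_k+\eta_k\min\{1,\mathcal E\}+\sqrt{\frac{\log(2/\delta)}{2m}},$$

*where*

$$\mathcal E=C\min\Big\{\psi(\hat R),\sqrt{\hat D\log(ek)/m}\Big\}+C\sqrt{\log(2/\delta)/m}.$$

**Proof.** Choose a version of $\mu$ bounded by $\eta_k$. Set $\varphi=(1-\mu a_k/\eta_k)/2$, or $\varphi=0$ if $\eta_k=0$. With $\mu_i=\mu(x_i,y_i)$,

$$\mathcal L-\hat{\mathcal L}=\frac1{2m}\sum_i\big(y_i^{(k)}-\mu_i\big)f_k(z_i^{(k)})+\eta_k\big(\mathcal L_\varphi-\hat{\mathcal L}_\varphi\big).$$

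By (12) and (13), the second term is at most $\eta_k\min\{1,\mathcal E\}$ with probability at least $1-\delta/2$.

For the first term, condition on $(x_i,y_i^{(<k)})_{i\in[m]}$. The $z_i^{(k)}$ are then fixed, and the $y_i^{(k)}$ are independent with means $\mu_i$. Symmetrization and contraction bound the expected supremum of this term over $f_k$ by $\hat R_k$. Changing one label changes the supremum by at most $1/m$. McDiarmid's inequality [5], at confidence $\delta/2$, completes the proof. $\square$

**Comments.** The expectation of $\hat R_k$ is at most the Rademacher term of (1), as normalized in [12]. For a balanced label, Theorem 3 therefore has the shape of (1) with three gains:

- $\gamma_1^{(k)}$ is removed;
- $s^{(k)}$ is replaced by its smallest possible value, $m$;
- $\rho^{(k)}$ is multiplied by a factor at most $1$, which vanishes as $\hat R\to0$ and $m\to\infty$.

Theorem 2 is uniform over chains, so it also permits choosing the label order from the data. If the classes depend only on the position in the chain, replacing $\delta$ by $\delta/K^2$ covers the error of every position against every label.

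### 3.2 Lower bounds

We first show that every predecessor must be paid for additively.

**Proposition 3.** *Let $n_1,\dots,n_k\ge0$ be integers with $\sum_jn_j\le m$. There are classes and a distribution with all labels equal to $+1$ such that, almost surely, every run of CC satisfies*

$$\hat R_j\le\frac{2n_j}m\quad(j\in[k]),\qquad\mathcal L-\hat{\mathcal L}=\frac1m\sum_jn_j.$$

**Proof.** Let $X$ be uniform on $[0,1]$. A member of $\mathcal F_j$ is specified by a set $P$ of at most $n_j$ points. It predicts $+1$ exactly when $x\in P$ or some earlier prediction is $+1$. Every vector of $A_j$ is within distance $n_j$ of one fixed vector, so $r(A_j)\le2n_j$. Every minimizer at stage $j$ corrects $n_j$ new training points. The final classifier is positive only on a finite set, so its risk is $1$. $\square$

Take $k=2$, $n_1=m$ and $n_2=0$. The gap is $1$, while the dependency coefficients and the Rademacher term in (1) are zero. Thus (1) fails for the risk of the learned chain. The same example shows that $\eta_k$ cannot be replaced by $\rho^{(k)}$ in Theorem 3 for unbalanced labels.

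Averaging the augmented distribution over the training sample does not rescue (1). Let $Y^{(1)}$ be a fair sign, $Y^{(2)}=+1$, and $m$ odd. Let $\mathcal F_1$ consist of the two constants, and let the only member of $\mathcal F_2$ copy $a_1$. The averaged risk is $1/2$, and the training error is zero with probability $1/2$. For fixed $\delta$, all other terms of (1) are $O(m^{-1/2})$.

The next theorem shows that the logarithm in (12) is also necessary.

**Theorem 4.** *There are absolute constants $c,C,\alpha_0>0$ with the following property. Let $k\ge3$ and $m^{-1/2}\le\alpha\le\alpha_0$. There are classes, a distribution with all labels equal to $+1$, and a randomized, sample-dependent tie-breaking rule for CC such that, with probability at least $9/10$,*

$$\hat R\le C\alpha\qquad\text{and}\qquad\mathcal L-\hat{\mathcal L}\ge c\,\alpha\log\frac1\alpha\cdot\min\Big\{1,\frac k{\log\log(1/\alpha)}\Big\}.$$

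*In particular, (12) is sharp up to a constant once $k\ge\log\log(1/\alpha)$.*

**Proof.** The last classifier will overfit by order $\alpha$ on each of $N$ regions, using a key selected by the earlier stages. A key that departs from the selected one is mostly disabled on the subsequent regions. This keeps the observed complexities small.

Throughout, $\alpha_0$ is sufficiently small, and $o(1)$ is uniform as $\alpha\to0$.

*Parameters.* Decreasing $\alpha$ by a factor of at most $\sqrt2$, assume that $d=\alpha^2m$ is a positive integer. Put

$$A=\log_2(1/\alpha),\quad\ell=\min\{k-1,\lceil\log_2A\rceil\},\quad q=\lceil A^{4/(\ell-1)}\rceil,\quad N=\Big\lfloor\frac A{4\log_2q}\Big\rfloor.$$

We have $2\le\ell\le1+\log_2A$ and $\log_2q\le10(\log_2A)/\ell$. Therefore

$$\ell N\le q^{(\ell-1)/2},\qquad\alpha q^{2(\ell+N)}\le1,\qquad N\ge cA\min\{1,k/\log A\}. \tag{17}$$

We use $\ell+1$ stages, numbered $0,\dots,\ell$. Any remaining stages come first, have singleton classes, and are ignored by the others.

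Set $B=\lceil2\cdot10^4\alpha m\rceil$ and $d_t=dq^{\ell+2t-3}$. A *key* is $w=(w_1,\dots,w_N)$ with $w_t\in\{\pm1\}^{d_t}$. Its prefix $w_{\le t}$ is empty for $t\le0$. For $t\ge1$ there are at most $2^{4d_t/3}\le e^{d_t}$ prefixes of length $t$. By (17), $d_N\le2^{-\ell}\alpha m$.

*Distribution.* An input has the following independent components:

- a uniform number in $[0,1]$, which makes inputs almost surely distinct;
- a pair $(n,\nu)$, where the level $n\in[N]$ has probability proportional to $q^{-2n}$ and, given $n$, the cell $\nu$ is uniform in $[d_n]$;
- a fair sign $\xi$, and a fair sign $\chi(w)$ for every key $w$;
- a bit $h_j(\pi)\in\{0,1\}$ of mean $1/q$, for every $j\in[\ell-1]$ and every prefix $\pi$, including the empty one.

Define $u_0=1$ and, for $1\le j<\ell$,

$$u_j(x,w)=\prod_{s=1}^jh_s\big(w_{\le n+s-\ell}\big).$$

Let $m_n$ be the number of training points at level $n$. Since $mq^{-2N}\ge1/\alpha$, Chernoff's bound shows that, with probability $1-o(1)$,

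$$\tfrac14mq^{2-2n}\le m_n\le2mq^{2-2n}\qquad(n\in[N]). \tag{18}$$

From now on we condition on levels that satisfy (18).

*Classes.* The class $\mathcal F_0$ consists of the functions that equal $+1$ on at most $B$ points. For $j\ge1$, the class $\mathcal F_j$ has one function $f_{j,w}$ for each key. If $a_0=+1$, it returns $\chi(w)$. Otherwise, with $\iota=\mathbf 1\{a_1=\dots=a_{j-1}=+1\}$, it returns

$$f_{j,w}=-1+2\iota\,u_j(x,w)\quad(j<\ell),\qquad f_{\ell,w}=\xi\Big(1+\iota\,u_{\ell-1}(x,w)\big(w_n(\nu)-1\big)\Big).$$

If $a_0=-1$ and stages $1,\dots,j-1$ all use a key $w^*$, then $\iota=u_{j-1}(x,w^*)$.

*Step 1: a key that overfits.* For $n=1,\dots,N$ in turn, let $w_n^*(\nu)$ be the sign of

$$S_{n,\nu}=\sum_{i:(n_i,\nu_i)=(n,\nu)}\xi_i\,u_{\ell-1}(x_i,w^*),$$

with ties decided by fair coins. This is well defined, because $u_{\ell-1}$ at level $n$ involves only $w^*_{\le n-1}$. By symmetry of the $\xi_i$, the key $w^*$ is uniform and independent of all input components other than the $\xi_i$. Put

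$$G_n=\sum_\nu|S_{n,\nu}|+\sum_{i:n_i=n}\xi_i\big(1-u_{\ell-1}(x_i,w^*)\big).$$

Condition on the points and coins of the lower levels. Each $S_{n,\nu}$ is then a sum of independent symmetric variables in $\{-1,0,1\}$. Its variance is $v=m_nq^{1-\ell}/d_n$, which is at least $1$ by (17) and (18). Its fourth moment is at most $v+3v^2\le4v^2$, so Hölder's inequality gives $\mathbb E|S_{n,\nu}|\ge\sqrt v/2$.

The conditional mean of $G_n$ is thus at least $d_n\sqrt v/2\ge\alpha m/4$. Changing one level-$n$ point changes $G_n$ by at most $2$, so its conditional variance is at most $m_n$. The conditionally centered $G_n$ are martingale differences. By Chebyshev's inequality, with probability at least $0.99$,

$$\sum_nG_n\ge N\alpha m/4-10\sqrt m\ge N\alpha m/8. \tag{19}$$

*Step 2: storing the key.* Let $I$ consist of the first $B$ indices with $\chi_i(w^*)=+1$, or all of them if there are fewer. With probability $1-o(1)$,

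$$|I|=B\qquad\text{and}\qquad\sum_{i\in I}\chi_i(w)\le B/2\quad\text{for all }w\ne w^*. \tag{20}$$

The first claim holds because $B\le m/4$. Given the first claim, Hoeffding's inequality bounds the failure probability of the second by $e^{d_N-B/8}=o(1)$.

*Step 3: other keys gain little.* Condition also on the cells, the signs $\chi_i(\cdot)$ and $w^*$. This fixes $I$, and the bits $h$ keep their product law. For $i\notin I$, define

$$P_{j,i}(w)=2u_{j-1}(x_i,w^*)\,u_j(x_i,w)\qquad(1\le j<\ell),$$

$$P_{\ell,i}(w)=u_{\ell-1}(x_i,w^*)\,u_{\ell-1}(x_i,w)\big(w_{n_i}(\nu_i)-1\big).$$

With fresh Rademacher signs, let

$$Z_j=\max_w\sum_{i\notin I}\sigma_i\big(P_{j,i}(w)-P_{j,i}(w^*)\big)\ge0.$$

We claim that

$$\sum_{j=1}^\ell\mathbb EZ_j\le160\,\alpha m. \tag{21}$$

Fix $j$ and put $\zeta_j=\alpha m\,q^{(j-\ell)/2}$. Let $Q_t(w)$ be the sum of $\sigma_iP_{j,i}(w)$ over the $i\notin I$ with $n_i+j-\ell=t$. It depends on $w$ only through $w_{\le t}$. If $w$ first differs from $w^*$ in block $t_0$, its contribution to the maximum defining $Z_j$ is

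$$\sum_{t=t_0}^{N+j-\ell}\big(Q_t(w)-Q_t(w^*)\big).$$

For such $t_0$ and $t$, set

$$g=\min\{t-t_0,\,j-1\},\qquad\theta=\theta_{t_0,t}=\zeta_jq^{-g/2},\qquad\lambda=d_t/\theta.$$

Exactly $g$ of the factors of $u_{j-1}(x_i,w)$ use a different prefix from the corresponding factor of $u_{j-1}(x_i,w^*)$. Hence $P_{j,i}(w)\ne0$ with probability at most $q^{-(j-1)-g}$. By (18), the expected number of nonzero terms of $Q_t(w)$ is at most

$$2mq^{2-2(t+\ell-j)}q^{-(j-1)-g}=2\theta^2/d_t.$$

The terms are independent, symmetric and bounded by $2$. Also $\theta\ge\alpha mq^{(1-\ell)/2}$, so (17) gives $\lambda\le1/2$. Using $\cosh(2\lambda)-1\le3\lambda^2$, we obtain $\mathbb Ee^{\lambda Q_t(w)}\le e^{6d_t}$.

There are at most $e^{d_t}$ prefixes, and $y_+\le e^{\lambda y}/\lambda$. Taking the maximum over keys that first differ at $t_0$,

$$\mathbb E\Big(\max_wQ_t(w)-8\theta_{t_0,t}\Big)_+\le\lambda^{-1}e^{d_t+6d_t-8d_t}\le\zeta_je^{-d_t}.$$

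The same count with $g=0$ gives $\mathbb E|Q_t(w^*)|\le\zeta_j\sqrt{8/d_t}$. Moreover, for every $t_0$, (17) gives

$$\sum_{t\ge t_0}\theta_{t_0,t}\le4\zeta_j+N\alpha m\,q^{(1-\ell)/2}\le4\zeta_j+\alpha m/\ell.$$

Since $d_t\ge2\cdot4^{t-1}$, these estimates combine to

$$\mathbb EZ_j\le8\Big(4\zeta_j+\frac{\alpha m}\ell\Big)+\zeta_j\sum_{t\ge1}\Big(te^{-d_t}+\sqrt{8/d_t}\Big)\le37\zeta_j+\frac{8\alpha m}\ell.$$

As $\sum_j\zeta_j\le4\alpha m$, this proves (21).

For $j<\ell$, define $Z_j'\ge0$ in the same way as $Z_j$, but without the signs $\sigma_i$. Its summands are independent across $i$. They have nonpositive means, since $\mathbb EP_{j,i}(w)\le2q^{-j}=\mathbb EP_{j,i}(w^*)$. Centering and symmetrization give $\mathbb EZ_j'\le2\mathbb EZ_j$. By Markov's inequality, with probability at least $0.95$,

$$\sum_{j\le\ell}\mathbb E_\sigma Z_j+\sum_{j<\ell}Z_j'<10^4\alpha m\le B/2. \tag{22}$$

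*Step 4: the run of CC.* The events (18), (19), (20) and (22) hold together with probability at least $9/10$. Assume that they hold. Since all labels are $+1$, each stage maximizes the sum of its training predictions.

At stage $0$, any $B$ training points give a minimizer. The tie-breaking rule selects those indexed by $I$. At a stage $1\le j<\ell$, a key $w\ne w^*$ loses at least $B/2$ against $w^*$ on $I$, by (20). Outside $I$ it gains at most $Z_j'<B/2$. By induction, every such stage selects $w^*$.

At stage $\ell$, the key $w^*$ predicts $+1$ on $I$, so its sum of predictions is at least $\sum_nG_n$. By (19), every minimizer has training error at most $1/2-N\alpha/16$. On a fresh input, $a_0=-1$ almost surely, and the final prediction is $\xi$ times a sign independent of $\xi$. Its risk is therefore $1/2$. Together with (17), this gives the claimed gap.

It remains to bound $\hat R$. We have $m\hat R_0\le2B$. For $j\ge1$, split the sample into $I$ and its complement. The maximal inequality for a finite class, applied on $I$, gives

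$$m\hat R_j\le\sqrt{2Bd_N}+\mathbb E_\sigma Z_j.$$

For $j=\ell$, the signs $\xi_i$ are absorbed into the $\sigma_i$. Finally, $\ell\sqrt{2Bd_N}\le C\ell2^{-\ell/2}\alpha m\le C\alpha m$, so (22) yields $\hat R\le C\alpha$. $\square$

## 4 Conclusion and perspectives

The generalization gap of a classifier chain can be bounded from the augmented samples seen during training. The stage complexities add, and a single logarithmic factor suffices however long the chain is. Both features are unavoidable for a bound that covers all lengths and all empirical minimizers.

Two questions remain open. First, Theorem 4 uses sample-dependent tie-breaking, and we do not know whether a fixed tie-breaking order allows the logarithm to be removed. By Proposition 3, the sum is needed in either case. Second, we have not determined the optimal factor for each fixed length. For $3\le k<\log\log(1/\alpha)$, our upper and lower bounds differ by a factor $O(\log\log(1/\alpha)/k)$.
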